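# Breaking the factor 2 for multiterminal partition problems in hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a weighted hypergraph with $k$ terminals, we want to partition the vertices into $k$ parts, one for each terminal, where a hyperedge meeting $p$ parts is charged $g(p)$ times its weight. For the connectivity penalty $g(p)=p-1$, the best known approximation guarantee has been the $2-\frac2k$ of greedy splitting. This paper gives a deterministic $(\frac32-\frac1k)$-approximation algorithm, with no restriction on $k$ or on the sizes of the hyperedges. It uses a new linear program, and we show that the usual Lovász relaxation has integrality gap above $1.51$. Under the Unique Games Conjecture (UGC), any guarantee below $\frac54$ is NP-hard to achieve for large $k$. We also show that every nondecreasing concave penalty with $g(1)=0$ and $g(3)>g(2)$ admits a constant guarantee below 2. Under UGC, the all-or-nothing cut is therefore the only nondecreasing concave penalty with $g(1)=0$ for which 2 is best possible.

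**Key words.** Approximation algorithm – Connectivity metric – Hypergraph partition – Integrality gap – Multiterminal cut

## 1. Introduction

Let $H=(V,E)$ be a hypergraph with weights $w:E\to\mathbf R^+$ and distinct terminals $t_1,\dots,t_k\in V$, where $k\ge2$. Put $L=\{1,\dots,k\}$. A *labeling* is a map $\ell:V\to L$ with $\ell(t_a)=a$ for all $a$. Let $p_e$ be the number of different labels on a hyperedge $e$. For a *penalty* $g:\{1,2,\dots\}\to\mathbf R^+$, the multiterminal cut problem is as follows.

**Problem 1 (MCP($g$)).** Find a labeling that minimizes $\sum_{e\in E}w(e)\,g(p_e)$.

Zhao, Nagamochi and Ibaraki [17] treated three types of hypergraph partition problems. With exactly $k$ targets, these are MCP($g$) with $g(1)=0$ and, for $p\ge2$,
$$g(p)=1\ \ (\text{T1}),\qquad g(p)=p\ \ (\text{T2}),\qquad g(p)=p-1\ \ (\text{T3}).$$
We denote them by MCP-T1, MCP-T2 and MCP-T3. The third penalty is the *connectivity metric* used in VLSI design and sparse matrix partitioning. Formulations of MCP-T3 were studied by Chopra and Owen [7], and general penalties depending on $p_e$ appear in Veldt, Benson and Kleinberg [16].

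### 1.1. The connectivity penalty

In graphs the three problems coincide. Călinescu, Karloff and Rabani [3] obtained the guarantee $\frac32-\frac1k$ for this case, and it has since been lowered to $1.2787$ [2]. Under UGC, no guarantee below $1.2325$ is possible [4]. (Hardness statements also assume $\mathrm P\ne\mathrm{NP}$.)

In hypergraphs the first two types are known to behave differently. Chekuri and Ene [5, 6] extended the guarantee $\frac32-\frac1k$ to MCP-T2, and to all symmetric submodular functions, by rounding the Lovász relaxation. Ene and Nguyễn [8] obtained $\frac43$ for MCP-T2 in 3-uniform hypergraphs. For MCP-T1, on the other hand, Ene, Vondrák and Wu [9] proved that $2-\frac2k$ is optimal under UGC.

On which side does MCP-T3 lie? Its submodular function is not symmetric. The guarantee $2-\frac2k$ follows from greedy splitting [17, Theorem 17] and also from [9], and we know of no better one. Bi, Chandrasekaran and Joshi [1] gave a $\frac43$-approximation algorithm for monotone submodular functions. This includes the *coverage problem*, where $g(p)=p$ for all $p\ge1$. That objective exceeds ours by the constant $w(E)$, so its guarantee does not carry over.

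We show that MCP-T3 can be approximated within $\frac32-\frac1k$ (Theorem 2). The same algorithm approximates the coverage problem within $\frac54$ (Corollary 2). The Lovász relaxation, on which [1, 5, 6, 9] rely, cannot certify our bound for MCP-T3 (Theorem 6). We also prove a lower bound of $\frac54$ under UGC for large $k$ (Theorem 5), which exceeds the one known for graphs.

### 1.2. Concave penalties

Call $g$ a *concave penalty* if it is nondecreasing and concave, with $g(1)=0$ and $g(2)=1$. Put $\gamma=g(3)-1\in[0,1]$. After scaling, T1, T2 and T3 are concave penalties with $\gamma=0,\frac12$ and $1$. Moreover, T1 is the only one with $\gamma=0$.

We obtain the guarantee $2-\gamma/280$ for every concave penalty (Theorem 3). Thus any fixed extra charge for a third part removes the barrier at 2. Table 1 summarizes the results.

**Table 1.** Guarantees for multiterminal problems in hypergraphs.

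| penalty | previous | this paper | lower bound under UGC |
|---|---|---|---|
| T1 | $2-\frac2k$, see [9] | – | $2-\frac2k$ [9] |
| T2 | $\frac32-\frac1k$ [5] | – | $1.2325$, large $k$ [4] |
| T3 | $2-\frac2k$ [17] | $\frac32-\frac1k$ | $\frac54$, large $k$ (this paper) |
| concave | – | $2-\frac{\gamma}{280}$ | $1.2325$, large $k$ [4] |
| coverage | $\frac43$ [1] | $\frac54$ | $1.00074$ [1] |

## 2. Backward ordering algorithm (BOA) for MCP-T3

### 2.1. Pattern relaxation

The *basic LP* (see [9]) assigns a distribution of labels to each vertex, concentrated on $a$ for the terminal $t_a$. To each hyperedge it assigns a distribution of labelings of its vertices with these marginals. It minimizes the expected cost, and its size is exponential in $|e|$. We compress it by recording the set of labels on $e$ when there are at most three, and only their number otherwise.

A *pattern* is a pair $\pi=(S_\pi,r_\pi)$ of one of two kinds:

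- $S_\pi\subseteq L$ and $r_\pi=|S_\pi|\in\{1,2,3\}$. Such a pattern is called *exact*.
- $S_\pi=L$ and $4\le r_\pi\le k$.

There are $O(k^3)$ patterns. The following program LP($g$) has polynomial size. All variables are nonnegative, and the constraints range over all applicable indices, with $v\in e$ in (2)–(4).

$$\text{minimize}\quad \sum_e w(e)\sum_\pi g(r_\pi)\,y_{e\pi}$$
subject to
$$\sum_a x_{va}=1,\qquad x_{t_aa}=1,\qquad \sum_\pi y_{e\pi}=1,\tag{1}$$
$$z_{e\pi va}\le u_{e\pi a}\le y_{e\pi},\qquad u_{e\pi a}=0\ \text{ if }a\notin S_\pi,\tag{2}$$
$$\sum_a z_{e\pi va}=y_{e\pi},\qquad \sum_a u_{e\pi a}=r_\pi\, y_{e\pi},\tag{3}$$
$$\sum_\pi z_{e\pi va}=x_{va}.\tag{4}$$

Every labeling gives a 0–1 solution of the same cost. Here $x_{va}$ indicates that $\ell(v)=a$, and $y_{e\pi}$ indicates that $e$ has pattern $\pi$. The variable $u_{e\pi a}$ indicates that $e$ has pattern $\pi$ and contains label $a$, and $z_{e\pi va}=y_{e\pi}x_{va}$. Hence LP($g$) is a relaxation of MCP($g$).

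Fix an optimal solution. Write $y_{eS}$ for the variable of the exact pattern $(S,|S|)$. Sums over $S$ always range over sets of size 1, 2 or 3. Define
$$y_e(r)=\sum_{\pi:\,r_\pi=r}y_{e\pi},\qquad Y_r=\sum_e w(e)y_e(r),$$
$$\mu_{ea}=\sum_\pi u_{e\pi a},\qquad \xi_{eva}=\sum_{\pi\text{ exact}}z_{e\pi va}.$$
The optimal value is $\sum_r g(r)Y_r$. By (2)–(4), for all $v\in e$, $a\in L$ and $K\subseteq L$,
$$y_{e\{a\}}\le\xi_{eva}\le x_{va}\le\mu_{ea},\qquad \sum_a\mu_{ea}=\sum_r r\,y_e(r),\tag{5}$$
$$\sum_{a\in K}\xi_{eva}\ \ge\ \sum_{S\subseteq K}y_{eS}.\tag{6}$$
Inequality (6) holds because an exact pattern with $S_\pi\subseteq K$ puts all of its $z$-mass on $K$.

### 2.2. Algorithm description and main lemma

We use the threshold labelings of [3]. Given an ordering $(a_1,\dots,a_k)$ of $L$ and $\theta\in(0,1]$, let $\ell_\theta(v)$ be the first $a_i$ with $x_{va_i}\ge\theta$. If there is none, let $\ell_\theta(v)=a_k$. Each terminal receives its own label. Every $\ell_\theta$ is obtained with $\theta$ equal to one of the positive values $x_{va}$, so all of these labelings can be listed in polynomial time.

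It remains to choose the ordering. For a hyperedge $e$ and a nonempty $K\subseteq L$, let the *witness* $v(e,K)$ be a vertex $v\in e$ that minimizes $\max_{b\in K}x_{vb}$, with ties broken in a fixed way. The witness depends on the set $K$ but not on any ordering of it. Define
$$\xi_e(K,a)=\xi_{e,v(e,K),a},\qquad \xi(K,a)=\sum_e w(e)\,\xi_e(K,a),$$
$$M_a=\sum_e w(e)\mu_{ea},\qquad \beta(K)=\sum_e w(e)\sum_{S\subseteq K}\frac{y_{eS}}{|S|}.$$
The algorithm builds the ordering from its end, as shown in Fig. 1.

```
ORDER(K)
  for i = |K| down to 1 do
      a_i ← a label a ∈ K maximizing ξ(K,a) + β(K − a)
      K ← K − a_i

BOA
1  solve LP(g)
2  a_k ← a label a ∈ L maximizing M_a + β(L − a)
3  (a_1, …, a_{k−1}) ← ORDER(L − a_k)
4  output a cheapest labeling ℓ_θ, 0 < θ ≤ 1
```
**Fig. 1.** Backward ordering algorithm (BOA).

BOA is deterministic and runs in polynomial time. Write $K_i=\{a_1,\dots,a_i\}$.

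**Lemma 1.** *For any ordering, any $\theta\in(0,1]$ and any hyperedge $e$, the labeling $\ell_\theta$ satisfies*
$$p_e-1\le\big|\{\,i<k \mid \xi_e(K_i,a_i)<\theta\le\mu_{ea_i}\}\big|.$$

*Proof.* Let $a_i$ be a label on $e$ other than the latest one in the ordering. There are $p_e-1$ such labels, and each has $i<k$. Some $v\in e$ has $x_{va_i}\ge\theta$, so $\theta\le\mu_{ea_i}$ by (5).

Some other vertex of $e$ has a later label, so all of its coordinates in $K_i$ are below $\theta$. The same is then true of the witness $v(e,K_i)$. Hence $\xi_e(K_i,a_i)<\theta$ by (5). □

**Lemma 2 (Main lemma).** *For every $K\subseteq L$, the sequence found by* ORDER($K$) *satisfies*
$$\sum_{i=1}^{|K|}\xi(K_i,a_i)\ge\beta(K).$$

*Proof.* Fix $i$. A set $S\subseteq K_i$ contributes to $\beta(K_i)-\beta(K_i-a)$ for exactly $|S|$ labels $a$. Applying (6) to the witnesses, we obtain
$$\sum_{a\in K_i}\big(\beta(K_i)-\beta(K_i-a)\big)=\sum_e w(e)\sum_{S\subseteq K_i}y_{eS}\le\sum_{a\in K_i}\xi(K_i,a).$$
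Thus some $a\in K_i$ satisfies $\xi(K_i,a)+\beta(K_i-a)\ge\beta(K_i)$, and so does the maximizer $a_i$. That is, $\xi(K_i,a_i)\ge\beta(K_i)-\beta(K_{i-1})$. Summing over $i$ proves the lemma, since $\beta(\emptyset)=0$. □

*Remark.* Averaging over the last member of a fixed prefix is the device of backwards analysis [15]. The function $\beta$ has the form of the Hart–Mas-Colell potential of a cooperative game [11]. □

### 2.3. Performance analysis

**Theorem 1.** *For the ordering found by BOA and $\theta$ uniform in $(0,1]$,*
$$\mathbf E\sum_e w(e)(p_e-1)\le\sum_r c_rY_r,\qquad c_r=\begin{cases}(r-1)\left(1+\frac1r-\frac1k\right)&\text{if } r\le3,\\[2pt] r\left(1-\frac1k\right)&\text{if } r\ge4.\end{cases}$$

*Proof.* By (5), each interval in Lemma 1 has length $\mu_{ea_i}-\xi_e(K_i,a_i)\ge0$. By Lemmas 1 and 2, the expectation is therefore at most
$$\sum_{i<k}\big(M_{a_i}-\xi(K_i,a_i)\big)\le\sum_aM_a-\big(M_{a_k}+\beta(L-a_k)\big).$$
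We have $\sum_aM_a=\sum_r rY_r$. A set of size $r$ is contained in $L-a$ for $k-r$ labels $a$. Since the maximum in Line 2 is at least the average,
$$M_{a_k}+\beta(L-a_k)\ge\frac1k\sum_r rY_r+\sum_{r\le3}\Big(\frac1r-\frac1k\Big)Y_r .$$
The theorem follows from the identity $r(1-\frac1k)-\frac1r+\frac1k=(r-1)(1+\frac1r-\frac1k)$. □

**Theorem 2.** *BOA is a $(\frac32-\frac1k)$-approximation algorithm for MCP-T3.*

*Proof.* The relaxation has value $\sum_r(r-1)Y_r$, so it suffices to check that $c_r\le(\frac32-\frac1k)(r-1)$. This is clear for $r\le3$. For $r\ge4$ it is equivalent to $\frac r2\ge\frac32-\frac1k$. □

In the target-split problem $k$-TPH-T3 of [17], a set $T$ with $|T|\ge k$ is given, and each of the $k$ parts must meet $T$. Running BOA on every $k$-subset of $T$ gives the next result.

**Corollary 1.** *For every fixed $k$, problem $k$-TPH-T3 can be approximated within $\frac32-\frac1k$ in polynomial time.* □

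If $k$ is part of the input, no constant guarantee below 2 is possible for this problem under the Small Set Expansion Hypothesis, even in graphs [12].

**Corollary 2.** *BOA is a $\frac54$-approximation algorithm for the coverage problem.*

*Proof.* Now the relaxation has value $\sum_r rY_r$. Since $\sum_rY_r=w(E)$, Theorem 1 bounds the cost of the output by $\sum_r(1+c_r)Y_r$. For $r=1,2,3$, the coefficient $1+c_r$ is at most $1,\frac52,\frac{11}3$ respectively. For $r\ge4$ it is at most $r+1$. In each case it is at most $\frac54r$. □

## 3. Modified BOA (M-BOA) for concave penalties

### 3.1. Algorithm description and main lemmas

Let $g$ be a concave penalty. For $k=2$ the problem coincides with MCP-T3 and is solved exactly by Theorem 2, so assume $k\ge3$. Algorithm M-BOA is BOA with Lines 2 and 3 replaced by $(a_1,\dots,a_k)\leftarrow$ ORDER($L$).

A concave penalty is a convex combination of the penalties $\min\{p-1,h\}$ with integers $h\ge1$. We bound these under two distributions of $\theta$. The first is the one used in [6].

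**Lemma 3.** *Let $\theta$ be uniform in $(\frac12,1]$. For every hyperedge $e$ and every integer $h\ge1$,*
$$\mathbf E\min\{p_e-1,h\}\le\sum_{r\ge2}\max\{2,\min\{r,h\}\}\,y_e(r).$$

*Proof.* We omit the index $e$. Put $l_a=y_{\{a\}}$ and $\delta=1-\sum_al_a=\sum_{r\ge2}y(r)$. The right-hand side of the claim is at least $2\delta$. Also $\mu_a\le l_a+\delta\le1$. By Lemma 1 and (5),
$$p_e-1\le N:=|\{a\mid l_a<\theta\le\mu_a\}|.$$
Let $J=\{a\mid\mu_a>\frac12\}$.

Suppose first that $\delta\le\frac12$. We have $\mathbf EN=2\sum_{a\in J}(\mu_a-\max\{l_a,\frac12\})$. If $|J|\le1$, the sum is at most $\delta$. If $|J|\ge2$, it is at most
$$\sum_{a\in J}\big(l_a+\delta-\tfrac12\big)\le(1-\delta)+2\big(\delta-\tfrac12\big)=\delta .$$
Hence $\mathbf EN\le2\delta$.

Suppose next that $\delta>\frac12$. Let $J'$ consist of the $\min\{h,|J|\}$ members of $J$ with the largest values $\mu_a$. Then $\min\{N,h\}\le|\{a\in J'\mid\mu_a\ge\theta\}|$. If $|J'|\le1$, this is at most $1<2\delta$. Otherwise put $U_\pi=\sum_{a\in J'}u_{\pi a}$, so that
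$$\mathbf E\min\{N,h\}\le\sum_{a\in J'}(2\mu_a-1)=\sum_\pi\big(2U_\pi-|J'|\,y_\pi\big).$$
By (2) and (3), $U_\pi\le\min\{r_\pi,|J'|\}\,y_\pi$. Thus a term with $r_\pi=1$ is nonpositive, and any other term is at most $U_\pi\le\min\{r_\pi,h\}\,y_\pi$. □

Lemma 3 loses a factor 2 on patterns with two labels. Lower thresholds do better on these patterns, and lose only a constant factor on the others.

**Lemma 4.** *Let $\theta$ be uniform in $(\frac18,1]$. For the ordering found by M-BOA and every integer $h\ge1$,*
$$\mathbf E\sum_e w(e)\min\{p_e-1,h\}\le\frac{12}7Y_2+37\sum_{r\ge3}\min\{r-1,h\}\,Y_r.$$

*Proof.* Put
$$\mu'_{ea}=\sum_{\pi:\,r_\pi\le h+2}u_{e\pi a},\qquad s_e=\sum_{3\le r\le h+2}r\,y_e(r),\qquad\sigma_e=\sum_{r>h+2}y_e(r).$$
Every exact pattern has $r_\pi\le h+2$, so $\xi_{eva}\le\mu'_{ea}\le\mu_{ea}\le\mu'_{ea}+\sigma_e$. By Lemma 1, we have $\min\{p_e-1,h\}\le N'_e+\min\{N''_e,h\}$, where
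$$N'_e=|\{i\le k\mid\xi_e(K_i,a_i)<\theta\le\mu'_{ea_i}\}|,\qquad N''_e=|\{a\mid\mu'_{ea}<\theta\le\mu_{ea}\}|.$$
Since $\beta(L)\ge Y_1+\frac12Y_2$, Lemma 2 gives
$$\sum_e w(e)\int_0^1N'_e\,d\theta\le\sum_{r\le h+2}rY_r-\beta(L)\le\frac32Y_2+\sum_ew(e)s_e.\tag{7}$$

We next claim that
$$\int_{1/8}^1\min\{N''_e,h\}\,d\theta\le32h\sigma_e+s_e.\tag{8}$$
If $\sigma_e\ge\frac1{16}$, this holds because the integral is at most $h$. Otherwise, a label counted by $N''_e$ for some $\theta>\frac18$ has $\mu'_{ea}>\frac1{16}$. As $\sum_a\mu'_{ea}\le2+s_e$, there are at most $16(2+s_e)$ such labels. Each is counted on an interval of length at most $\sigma_e$. The integral is then at most $16\sigma_e(2+s_e)\le32\sigma_e+s_e$, which proves (8).

By (7) and (8), the expectation in the lemma is at most
$$\frac87\Big(\frac32Y_2+2\sum_{3\le r\le h+2}rY_r+32h\sum_{r>h+2}Y_r\Big).$$
Finally, $r\le3\min\{r-1,h\}$ for $3\le r\le h+2$, and $\frac87\cdot32<37$. □

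### 3.2. Performance analysis

**Theorem 3.** *For every concave penalty $g$, M-BOA is a $(2-\frac{\gamma}{280})$-approximation algorithm for MCP($g$), where $\gamma=g(3)-1$.*

*Proof.* Let $\Delta_h=g(h+1)-g(h)$ for $1\le h<k$, and let $\Delta_k=0$. Put $\lambda_h=\Delta_h-\Delta_{h+1}\ge0$. Then, for $p\le k$,
$$g(p)=\sum_{h<k}\lambda_h\min\{p-1,h\},\qquad\sum_{h<k}\lambda_h=1,\qquad\lambda_1=1-\gamma.$$
The relaxation has value $Y_2+G$, where $G=\sum_{r\ge3}g(r)Y_r$. Let $C$ be the cost of the output. Combining Lemma 4 over $h$ with weights $\lambda_h$ gives
$$C\le\tfrac{12}7Y_2+37G.\tag{9}$$

Now combine Lemma 3 in the same way. The coefficient of $Y_2$ is 2. For $r\ge3$ and $h\ge2$ we have $2\le\min\{r,h\}\le\frac32\min\{r-1,h\}$. Hence the coefficient of $Y_r$, $r\ge3$, is at most
$$2\lambda_1+\tfrac32\big(g(r)-\lambda_1\big)=\tfrac32g(r)+\tfrac{1-\gamma}2\le\big(2-\tfrac\gamma2\big)g(r),$$
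where we used $g(r)\ge1$. Therefore
$$C\le2Y_2+\big(2-\tfrac\gamma2\big)G.\tag{10}$$

Average (9) and (10) with weights $\frac\gamma{80}$ and $1-\frac\gamma{80}$. The coefficient of $Y_2$ becomes $2-\frac\gamma{280}$. That of $G$ is at most $2-\frac\gamma2+\frac{37\gamma}{80}=2-\frac{3\gamma}{80}$. □

The hardness of MCP-T1 [9] now gives a classification.

**Corollary 3.** *Assume UGC and $\mathrm P\ne\mathrm{NP}$. Let $g$ be a fixed concave penalty computable in polynomial time, and let $k$ be part of the input. Then MCP($g$) has a polynomial time algorithm with a constant guarantee below 2 if and only if $g$ is not the penalty T1.* □

## 4. Lower bound examples

### 4.1. Hardness of MCP-T3

We use the following theorem, in the setting in which it is applied to MCP-T1 in [9].

**Theorem 4 (Ene, Vondrák and Wu [9, Section 4]).** *Fix a finite label set and a finite family of $[0,1]$-valued cost functions that includes the binary not-equal function. Consider minimizing a nonnegative weighted sum of such functions, where some variables have prescribed labels. Suppose that some instance has optimum $s$ and basic LP value $c>0$. Then, under UGC, approximation within any constant below $s/c$ is NP-hard.* □

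**Theorem 5.** *Assume UGC. For every $\epsilon>0$ there is a $k$ for which MCP-T3 is NP-hard to approximate within $\frac54-\epsilon$, even if every hyperedge has at most four vertices.*

*Proof.* Apply Theorem 4 to the not-equal function and the function $(p-1)/3$ of four variables, where $p$ is the number of different values. After variables with the same prescribed label are identified, its instances are instances of MCP-T3. It therefore suffices to construct examples with $s/c$ at least $\frac54-o(1)$ as $k\to\infty$.

As in the graph example of Freund and Karloff [10], take the terminals and one vertex $v_{ab}$ for each unordered pair of labels. Join $v_{ab}$ to $t_a$ and to $t_b$ by edges of weight $1/\binom k2$. For each 4-cycle $abcd$ of the complete graph on $L$, add the hyperedge $\{v_{ab},v_{bc},v_{cd},v_{da}\}$ with weight $1/(5\binom k4)$. The edges have total weight 2, and the hyperedges have total weight $\frac35$.

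In the basic LP, let $v_{ab}$ be uniform on $\{a,b\}$. Each edge then costs $\frac12$. On the hyperedge of $abcd$, give every vertex its index in $\{a,c\}$ with probability $\frac12$, and its index in $\{b,d\}$ otherwise. This has the correct marginals and cost 1. The basic LP value is therefore at most $\frac85$.

Now fix a labeling. Call a pair $ab$ *proper* if $\ell(v_{ab})\in\{a,b\}$, and let $\rho$ be the fraction of proper pairs. The edges cost $2-\rho$.

Call a 4-set $Q\subseteq L$ *good* if every improper pair in $Q$ has its label outside $Q$. A random $Q$ fails to be good with probability at most $6\cdot\frac2{k-2}$. Let $Q$ be good with $N$ proper pairs, and let $\Sigma$ be the sum of $p_e-1$ over its three 4-cycles. We claim that $\Sigma\ge\frac56N$.

Regard the pairs in $Q$ as the edges of $K_4$, grouped into classes by label. Merge all improper pairs into one class, which does not increase $\Sigma$. After merging, $\Sigma+3$ counts the incidences between classes and 4-cycles.

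A class of proper pairs is a star. It meets two cycles if it has one edge, and three cycles otherwise. These classes thus contribute $N+j$ incidences, where $j$ is the number of them with at most two edges. There are three cases.

- If $N\le3$, the improper class has at least three edges and meets all three cycles. So $\Sigma\ge N$.
- If $N\in\{4,5\}$, the improper class meets at least two cycles, and $j\ge1$. So $\Sigma\ge N$.
- If $N=6$, at most one class has three edges, since two such stars would share an edge. So $j\ge2$ and $\Sigma\ge5$.

This proves the claim. The average of $N$ over all 4-sets is $6\rho$, so the hyperedges cost at least $\rho-\frac{12}{k-2}$. Every labeling therefore costs at least $2-\frac{12}{k-2}$, and the ratio of this bound to $\frac85$ tends to $\frac54$. □

### 4.2. Gap of the Lovász relaxation

For MCP-T3, the Lovász relaxation minimizes
$$\sum_ew(e)\Big(\sum_a\max_{v\in e}x_{va}-1\Big)$$
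over nonnegative $x$ with $\sum_ax_{va}=1$ and $x_{t_aa}=1$. The next example uses a Sperner-type counting argument in the manner of Mirzakhani and Vondrák [13, 14].

**Theorem 6.** *For sufficiently large $k$, the Lovász relaxation of MCP-T3 has integrality gap greater than $1.51$, even if every hyperedge has at most six vertices.*

*Proof.* Let $q\ge6$ be a multiple of 3, and let $\mathbf 1_a$ denote the $a$-th unit vector. The vertices are the nonnegative integer vectors $b\in\mathbf Z^k$ with sum $q$, and $t_a=q\mathbf 1_a$. The numbers of nonnegative integer vectors with support size $r$ and with sum $q$ and $q+1$, respectively, are
$$A_r=\binom kr\binom{q-1}{r-1},\qquad B_r=\binom kr\binom q{r-1}.$$
We use two kinds of hyperedges.

- For each such vector $m$ with sum $q+1$ and support size $r\in\{3,4,5,6\}$, take $e_m=\{m-\mathbf 1_a\mid m_a>0\}$ with weight $2(q+1)/(r!\,B_r)$.
- For each ordered pair $a\ne a'$ and each $1\le j\le2q/3$, join $t_a$ to $(q-j)\mathbf 1_a+j\mathbf 1_{a'}$ by an edge of weight $1/A_2$.

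Under the fractional solution $x_b=b/q$, each $e_m$ costs $1/q$ and each edge costs $j/q$. The total does not depend on $k$, and as $q\to\infty$ it tends to
$$\sum_{r=3}^6\frac2{r!}+\frac49=\frac{317}{360}.$$

Fix a labeling. Call $b$ *proper* if $b_{\ell(b)}>0$, and let $\rho_r$ be the fraction of proper vertices among those of support size $r$. The edges have total weight at least $\frac43$. A vertex of support size 2 lies on at most one uncut edge, and on none unless it is proper. So the edges cost at least $\frac43-\rho_2$.

Next fix $r$, and let $\kappa_r$ be the fraction of the hyperedges $e_m$ of size $r$ that are cut. For $a$ in the support of $m$, put
$$\alpha_{ma}=\frac{q+1-m_a}{(q+1)(r-1)}.$$
These numbers are nonnegative and sum to 1 over the support of $m$. Writing $[\cdot]$ for an indicator, we have
$$[e_m\text{ is cut}]\ge\sum_{a:\,m_a>0}\alpha_{ma}\,[m-\mathbf 1_a\text{ is proper}]-[e_m\text{ is uncut, with a label in the support of }m].\tag{11}$$
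Indeed, an uncut $e_m$ with any other label has no proper vertex.

Sum (11) over all $m$ of support size $r$. A vertex of support size $r$ receives total coefficient $q/(q+1)$. A vertex of support size $r-1$ receives
$$\frac{(k-r+1)\,q}{(q+1)(r-1)}=\frac{rB_r}{(q+1)A_{r-1}}.$$

If the last indicator in (11) is 1, with label $a$, map $m$ to $b=m-\mathbf 1_a$. This map is injective, since $m=b+\mathbf 1_{\ell(b)}$. Moreover, $b$ either has support size $r-1$ or is proper with support size $r$. The last indicators thus sum to at most $A_{r-1}+\rho_rA_r$.

We have $A_r\le B_r$, and $A_{r-1}/B_r\to0$ as $k\to\infty$ with $q$ fixed. It follows that
$$(q+1)\kappa_r\ge r\rho_{r-1}-\rho_r-o(1).$$
The hyperedges $e_m$ therefore cost at least
$$\sum_{r=3}^6\frac2{r!}\,(r\rho_{r-1}-\rho_r)-o(1)=\rho_2-\frac{\rho_6}{360}-o(1).$$
Together with the edges, every labeling costs at least $\frac43-\frac1{360}-o(1)=\frac{479}{360}-o(1)$. Since $479/317>1.51$, the theorem follows by taking $q$ large and then $k$ large. □

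## 5. Conclusion and remark

The connectivity penalty admits the guarantee $\frac32-\frac1k$ that was known for the symmetric penalty T2, and every concave penalty other than T1 admits a constant guarantee below 2. Both results come from choosing one witness per hyperedge for each set of labels, and then ordering the labels backward.

The exact threshold for MCP-T3 remains open. Under UGC it lies between $\frac54$ and $\frac32$. A lower bound above $1.2787$ would show that the problem is strictly harder in hypergraphs than in graphs. We have not tried to optimize the constant 280 in Theorem 3.
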